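# Kalman-Filter Bandits and the Limits of Their Indexability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study restless multi-armed bandits (RMABs) in which each arm is a linear Gaussian system tracked by a Kalman filter. Playing an arm measures its state, and the goal is to keep the total estimation error small with few measurements per round. The standard tool for such problems, the Whittle index, exists only for *indexable* arms. Indexability is known for scalar arms with multiplier at most one in absolute value, and has been an open problem in higher dimensions. We settle this problem in the negative, with three results. (i) All nondegenerate $d$-dimensional arms are indexable at discount factor $\beta$ if and only if $d=1$ or $\beta\le 1/2$. The counterexample consists of two independent stable scalar processes measured together, and the positive part includes unstable scalar arms. (ii) In dimension two, indexability can fail on an optimal cycle, simultaneously for all $\beta\in[0.9,1)$. (iii) No other index repairs the failure. In a fixed dimension, every index policy has an unbounded worst-case approximation ratio for long-run average error, even with identical stable arms and arbitrarily many of them.

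## 1 Introduction

**Motivation.** A sensor must track $N$ moving targets but can look at only $k$ of them per round. Looking at a target reduces the uncertainty about its state, while the other targets move on unobserved. Surveillance of this kind was one of Whittle's original examples of a restless bandit [19]. With linear Gaussian targets it is a standard model for radar beam scheduling and for monitoring time series [5, 6, 9, 11, 12]. Real targets have several coordinates, such as position and velocity, so the uncertainty about each one is a covariance matrix.

The usual approach charges a price for each measurement and considers the targets one at a time. The Whittle index of a covariance is the price at which measuring stops being worthwhile, and the sensor looks at the $k$ targets with the largest indices. This makes sense only if raising the price never turns a bad measurement into a good one, a property called *indexability*.

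Dance and Silander [5, 6] proved indexability for scalar targets that are stable or follow a random walk. The multi-dimensional question has remained open, as recorded for example by Hao et al. [9]. A positive answer is plausible: covariances evolve deterministically and monotonically, and an extra measurement reduces every future error.

We show that the answer is nevertheless negative. Our contributions are (i) the exact set of dimensions and discount factors for which indexability is guaranteed, (ii) an explicit two-dimensional arm for which it fails in steady state, and (iii) a proof that no index policy has a finite approximation ratio for multi-dimensional arms.

## 2 Restless Multi-Armed Bandits

An RMAB has $N$ arms, each a Markov decision process with an *active* action $1$ and a *passive* action $0$. The planner activates $k$ arms per round and pays the sum of the costs of all arms. We consider the discounted cost with factor $\beta\in(0,1)$ and the long-run average cost, defined as a lower limit. An *index policy* ranks the states of an arm, using only the model of that arm, and activates the $k$ arms whose states rank highest. Under indexability and a global attractor condition, Whittle's ranking is asymptotically optimal for identical finite arms as $N\to\infty$ with $k/N$ fixed [18].

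**Related work.** La Scala and Moran [11] formulate Kalman-filter tracking as an RMAB. Le Ny et al. [12] prove indexability for scalar systems in continuous time. The closest work is that of Dance and Silander [5, 6], who treat scalar discrete-time systems with multiplier at most one in absolute value. They analyze threshold policies through mechanical words and majorization, and apply the verification theorem of Niño-Mora [16]. Our proof for unstable scalar arms follows the same plan of comparing two orbits of a threshold policy, but uses a direct induction in place of the combinatorics of words. Hao et al. [9] apply index policies to multi-dimensional targets while noting that indexability is unproved.

Arms that restart when activated are indexable [1]. This covers measurements that reset the covariance to a fixed matrix, but not noisy or partial measurements. Strong discounting also implies indexability [2, 14]. Non-indexable finite arms have been known since [19], and Whittle's policy can perform poorly even on indexable ones [8]. Those examples choose transition probabilities freely, whereas our transitions must come from a Riccati recursion.

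## 3 Kalman-Filter Bandits

A *Kalman arm* of dimension $d$ has a hidden state $x_t=Ax_{t-1}+\xi_t\in\mathbb R^d$. If the arm is active in round $t$, the planner observes $Cx_t+\nu_t$. The noises $\xi_t\sim\mathcal N(0,Q)$ and $\nu_t\sim\mathcal N(0,R)$ are independent. We assume that $(A,C)$ is detectable, so that measuring in every round keeps the error bounded. The arm is *nondegenerate* if $Q$ and $R$ are positive definite, and *stable* if $A$ has spectral radius below one.

The state of the arm is its posterior covariance. Writing $\Sigma=APA^\top+Q$, the two actions send $P$ to

$$\phi_0(P)=\Sigma,\qquad \phi_1(P)=\Sigma-\Sigma C^\top(C\Sigma C^\top+R)^{\dagger}C\Sigma .$$

Both maps are monotone in the positive semidefinite order, and $\phi_1(P)\preceq\phi_0(P)$. The cost of a round is the trace of the resulting covariance, which is the mean squared error.

**Schedule Representation.** The covariance does not depend on the measured values. A policy for one arm is therefore a *schedule* $u\in\{0,1\}^{\mathbb N}$. Given $P_{-1}=P$ and $P_t=\phi_{u_t}(P_{t-1})$, define its loss and its work by

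$$L_P(u)=\sum_{t\ge0}\beta^t\operatorname{tr}P_t,\qquad w(u)=\sum_{t\ge0}\beta^tu_t .$$

At price $\lambda$ per measurement, let

$$V_\lambda(P;a)=\min_{u:\,u_0=a}\{L_P(u)+\lambda w(u)\},\qquad D_P(\lambda)=V_\lambda(P;0)-V_\lambda(P;1).\tag{1}$$

The minima are finite, and are attained by compactness and lower semicontinuity. We write $V_\lambda(P)=\min_aV_\lambda(P;a)$. The passive action is optimal exactly when $D_P(\lambda)\le0$.

## 4 Kalman-Filter Bandits: Dimension and Whittle Indexability

**Definition 1 (Indexability).** An arm is *indexable* if, for every $P$ and all $\lambda<\lambda'$, $D_P(\lambda)\le0$ implies $D_P(\lambda')\le0$. Its *Whittle index* is then $W(P)=\inf\{\lambda:D_P(\lambda)\le0\}$.

**Definition 2 (Reversal).** An arm has a *reversal* at $P$ if $D_P(\lambda)<0<D_P(\lambda')$ for some $0<\lambda<\lambda'$.

At a reversal, resting is uniquely optimal at the lower price and measuring is uniquely optimal at the higher one. This rules out indexability under any convention for ties.

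**Theorem 1.** *Fix $d\ge1$ and $\beta\in(0,1)$. Every nondegenerate $d$-dimensional Kalman arm is indexable at discount factor $\beta$ if and only if $d=1$ or $\beta\le1/2$.*

*Proof.* The case $\beta\le1/2$ is a standard argument [2, 14]. A schedule with $u_0=0$ has work at most $\beta/(1-\beta)\le1$, and one with $u_0=1$ has work at least $1$. Hence $D_P$ is nonincreasing.

Let $d=1$. If $A=0$ or $C=0$, then $D_P(\lambda)+\lambda$ is constant. Dance and Silander [6] prove that a scalar arm with $0<|A|\le1$, $C\ne0$, $Q,R>0$ and variance cost is indexable for every $\beta\in(0,1)$. (Charging the variance one round later, as they do, only rescales the price.) Theorem 3 below covers $|A|>1$.

Theorem 2 gives a counterexample in all remaining cases. ∎

The remaining theorems are sketched in the text and proved in full in the appendices.

**Two Independent Coordinates.** The counterexample needs no coupling between coordinates other than the shared measurement times.

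**Theorem 2.** *For every $\beta>1/2$ there is a nondegenerate arm with*

$$A=\operatorname{diag}(1/2,\,1/4),\qquad C=I,$$

*and diagonal $Q$ and $R$ that has a reversal at a diagonal covariance $P\succ0$. The reversal persists under all sufficiently small perturbations of $(A,C,Q,R,P)$. Stable diagonal examples exist in every dimension $d\ge2$.*

*Proof Sketch.* The first coordinate is a decaying signal. The benefit of measuring it in round $t$ is of order $16^{-t}$, and a measurement in round $0$ cuts all later benefits by a constant factor. The second coordinate has a large variance and a weak sensor. Its benefit is nearly independent of the other measurements, and rises to a limit at the same rate $16^{-t}$.

In a limiting problem, we balance the two coordinates so that exactly two schedules are optimal at one price: $1000\cdots$ and $0111\cdots$. For $\beta>1/2$ the first has less work, so raising the price favors measuring now. See Appendix A. ∎

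Each coordinate of this arm is indexable on its own. Thus indexability is not preserved when two scalar targets share a beam.

**Unstable Scalar Arms.** In one dimension it is convenient to work with precisions. Put $h=C^2/R$ and $g(y)=y/(A^2+Qy)$. A measurement adds $h$ to the precision, and $g$ maps a posterior precision to the next prior precision. *Rule $\theta$* measures when the prior precision is below $\theta$. Its posterior precisions, starting from $y_0=y$, satisfy

$$y_{t+1}=T_\theta(y_t),\qquad T_\theta(y)=g(y)+h\,\mathbf 1\{g(y)<\theta\}.$$

Define

$$f_\theta(y)=\sum_{t\ge0}\frac{\beta^t}{y_t^{2}}\prod_{s<t}g'(y_s),\qquad \Lambda(\theta)=\int_\theta^{\theta+h}f_\theta(y)\,dy.\tag{2}$$

**Theorem 3.** *Consider a nondegenerate scalar arm with $|A|\ge1$, and any $\beta\in(0,1)$. Then $\Lambda$ is a continuous decreasing bijection of $(0,\infty)$, and rule $\theta$ is optimal at price $\Lambda(\theta)$. The arm is indexable, with $W(P)=\Lambda\big(1/(A^2P+Q)\big)$.*

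*Proof Sketch.* Run rule $\theta$ from $\theta$ and from $\theta+h$. We show by induction that the partial sums of any increasing function are at least as large along the second orbit as along the first. This makes $\Lambda$ decreasing. The measurement times of the two orbits also interlace, which lets us verify optimality at all other precisions. See Appendix B. ∎

## 5 Long-Run Behavior

The reversal in Theorem 2 occurs at a transient covariance, and the arm depends on $\beta$. We now show that the difficulty also arises in steady state.

### 5.1 A Reversal on an Optimal Cycle

Consider the series $X_t=10X_{t-1}-100X_{t-2}+\xi_t$ with unit noise variance, sampled without error. With state $(X_t,10X_{t-1})$, this is the arm

$$A=10\begin{pmatrix}1&-1\\1&0\end{pmatrix},\qquad Q=\operatorname{diag}(1,0),\qquad C=(1\;\;0),\qquad R=0.\tag{3}$$

**Theorem 4.** *The arm (3) has a covariance $P^*$ with the following properties for every $\beta\in[0.9,1)$. At price $10^3$, the unique optimal schedule from $P^*$ is $0101\cdots$, and it returns to $P^*$ every two rounds. At price $10^5$, the unique optimal action at $P^*$ is to measure.*

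*Proof Sketch.* Two consecutive samples reveal the whole state. We can therefore arrange the covariances in chains that restart when uncertainty collapses, a technique used for binary arms by Liu and Zhao [13] and Mate et al. [15]. At the low price, it is best to sample every other round. At the high price, longer gaps pay off, but they are affordable only after two consecutive samples. Taking fewer samples in the long run thus requires an extra sample now. See Appendix C. ∎

The same state and prices work for all $\beta$ near $1$. The reversal therefore also holds when long-run optimality is defined by vanishing discount.

### 5.2 Arbitrary Index Policies

One could try to replace the Whittle index by a different function of the covariance. For identical arms, any such function, with a fixed rule for ties between different covariances, gives a total order on covariances. The associated policy measures the $k$ highest-ranked arms. It may choose arbitrarily among arms with the same covariance.

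**Theorem 5.** *There are integers $d$ and $0<k_1<k_2<n$ such that, for every $M$, some stable $d$-dimensional Kalman arm with $R\succ0$ has the following property. For every total order on covariances there is $i\in\{1,2\}$ such that, for every multiple $N$ of $n$, on $N$ copies of the arm with budget $k=Nk_i/n$, the average cost of the associated policy is at least $M$ times that of a feasible periodic schedule.*

*Proof Sketch.* We construct two periodic measurement patterns that both pass through two histories $s$ and $s'$. The first measures after $s$ and rests after $s'$, and the second does the opposite. A Gaussian version of linear secret sharing [3, 10] then gives an arm whose error is small only when its recent measurements include a prescribed pattern. At budget fraction $k_i/n$, a good policy must keep almost all arms on pattern $i$, spread over all phases. The two budgets therefore force opposite rankings of $s$ and $s'$. See Appendix D. ∎

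The bound is uniform in $N$, so no index is asymptotically optimal at both budget fractions. The theorem does not cover rankings that are recomputed for each budget, such as LP-priority policies [7, 17].

## 6 Conclusion

Nondegenerate Kalman-filter bandits are guaranteed to be indexable in dimension one and for discount factors up to one half, and in no other dimension or discount regime. Failure can occur for independent stable coordinates, can recur in steady state, and in higher dimension can defeat every index policy. Guarantees for multi-dimensional tracking must therefore use more structure than linear Gaussian dynamics. Our results do not decide indexability for particular families such as the constant-velocity model.

## References

[1] N. Akbarzadeh and A. Mahajan. Restless bandits with controlled restarts: Indexability and computation of Whittle index. *IEEE CDC*, 2019.

[2] N. Akbarzadeh and A. Mahajan. Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. arXiv:2008.06111.

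[3] J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. *CRYPTO*, 1988.

[4] J. M. Danskin. *The Theory of Max-Min*. Springer, 1967.

[5] C. R. Dance and T. Silander. When are Kalman-filter restless bandits indexable? *NeurIPS*, 2015. arXiv:1509.04541.

[6] C. R. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. *JMLR* 20, 2019. arXiv:1703.10010.

[7] N. Gast, B. Gaujal and C. Yan. LP-based policies for restless bandits: necessary and sufficient conditions for (exponentially fast) asymptotic optimality. arXiv:2106.10067.

[8] A. Ghosh, D. Nagaraj, M. Jain and M. Tambe. Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits. arXiv:2211.00112.

[9] Y. Hao et al. Non-myopic beam scheduling for multiple smart target tracking in phased array radar network. arXiv:2312.07858.

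[10] M. Ito, A. Saito and T. Nishizeki. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.

[11] B. F. La Scala and B. Moran. Optimal target tracking with restless bandits. *Digital Signal Processing* 16, 2006.

[12] J. Le Ny, E. Feron and M. A. Dahleh. Scheduling Kalman filters in continuous time. arXiv:0810.5148.

[13] K. Liu and Q. Zhao. Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. *IEEE Trans. Inf. Theory* 56, 2010.

[14] K. Liu, R. Weber and C. Zhang. Low-complexity algorithm for restless bandits with imperfect observations. arXiv:2108.03812.

[15] A. Mate, J. A. Killian, H. Xu, A. Perrault and M. Tambe. Collapsing bandits and their application to public health interventions. *NeurIPS*, 2020.

[16] J. Niño-Mora. A verification theorem for threshold-indexability of real-state discounted restless bandits. *Math. Oper. Res.* 45, 2020.

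[17] I. M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Ann. Appl. Probab.* 26, 2016.

[18] R. R. Weber and G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.* 27, 1990.

[19] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A, 1988.

## Appendix A: Proof of Theorem 2

Fix $\beta\in(1/2,1)$ and put $\rho=\beta/4$.

**A limiting problem.** For a constant $\kappa$ chosen below, define

$$L_*(u)=\sum_{t\ge0}\frac{\rho^t}{I_t(u)}+\frac{\kappa}{1-\rho}\sum_{t\ge0}\Big(\frac\beta{16}\Big)^tu_t,\qquad I_t(u)=1+\sum_{s\le t}4^{-s}u_s .$$

Define $D_*$ from $L_*$ as in (1). Both $L_*$ and $w$ are continuous on the compact space of schedules.

For $t\ge1$, switching $u_t$ from $0$ to $1$ changes $L_*$ by

$$\frac{(\beta/16)^t}{1-\rho}\Big[\kappa-(1-\rho)\sum_{j\ge t}\frac{\rho^{j-t}}{I_jI_j'}\Big],$$

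where $I_j$ and $I'_j=I_j+4^{-t}$ are the values before and after the switch. The subtracted term is a weighted average of the numbers $1/(I_jI_j')$.

- If $u_0=0$, then $I_j,I'_j\le4/3$, so the average is at least $9/16$.
- If $u_0=1$, then $I_j,I'_j\ge2$, so the average is at most $1/4$.

Hence, for $1/4<\kappa<9/16$, the unique minimizer with $u_0=0$ is $01^\infty$ and the unique minimizer with $u_0=1$ is $10^\infty$. Any other schedule is improved by one switch.

The two minimum values satisfy

$$(1-\rho)L_*(10^\infty)=\tfrac12+\kappa,\qquad (1-\rho)L_*(01^\infty)=\mu+\kappa\zeta,$$

where $\zeta=\beta/(16-\beta)\le1/15$ and $\mu=(1-\rho)\sum_t\rho^t/I_t(01^\infty)$. Along $01^\infty$ we have $I_0=1$ and $1\le I_t\le4/3$, so $15/16\le1-\rho/4\le\mu\le1$. Choose

$$\kappa=\frac{\mu-1/2}{1-\zeta}\in\Big[\frac7{16},\frac{15}{28}\Big]\subset\Big(\frac14,\frac9{16}\Big).$$

Then $D_*(0)=0$. By Danskin's theorem [4], a minimum of $L_*+\lambda w$ over a compact set is differentiable in $\lambda$ wherever the minimizer is unique, and its derivative is the work of that minimizer. Thus

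$$D_*'(0)=w(01^\infty)-w(10^\infty)=\frac{2\beta-1}{1-\beta}>0 .$$

Fix $\eta>0$ with $D_*(-\eta)<0<D_*(\eta)$.

**Realization by a Kalman arm.** For $0<\varepsilon<1/16$, put

$$S=\frac{\kappa(1-\beta/16)}{2(1-\rho)\varepsilon^3},\qquad \lambda_\varepsilon=\frac{\kappa}{2(1-\rho)\varepsilon},$$

and take

$$Q=\operatorname{diag}\big(\varepsilon,\tfrac{15}{16}S\big),\qquad R=\operatorname{diag}\big(1,S/\varepsilon^2\big),\qquad P=\operatorname{diag}\big(4(1-\varepsilon),\,S(1-16\varepsilon)\big).$$

The two coordinates are filtered separately. All $O(\cdot)$ bounds below are uniform in $t$ and $u$.

The first coordinate has prior variance $1$ in round $0$. With no further process noise, its posterior variance in round $t$ would be $4^{-t}/I_t(u)$. The measurement update of a scalar variance is $1$-Lipschitz, and prediction multiplies differences by $1/4$. Process noise therefore changes this variance by at most $4\varepsilon/3$. So this coordinate contributes $\sum_t\rho^t/I_t(u)+O(\varepsilon)$ to the loss.

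Write the prior and posterior variances of the second coordinate as $Ss_t$ and $S\sigma_t$. Then

$$s_0=1-\varepsilon,\qquad \sigma_t=\frac{s_t}{1+\varepsilon^2u_ts_t},\qquad s_{t+1}=\frac{\sigma_t+15}{16}\le1 .$$

Without measurements, $\sigma_t$ would equal $1-\varepsilon16^{-t}$. Let $e_t=1-\varepsilon16^{-t}-\sigma_t$ and $e_{-1}=0$. Then

$$e_t=\frac{e_{t-1}}{16}+\varepsilon^2u_ts_t^2+O(\varepsilon^4).$$

It follows that $e_t=O(\varepsilon^2)$, and hence that $s_t^2=1-2\varepsilon16^{-t}+O(\varepsilon^2)$. Substituting and summing gives

$$\sum_t\beta^te_t=\frac{\varepsilon^2}{1-\beta/16}\sum_t\beta^tu_t\big(1-2\varepsilon16^{-t}\big)+O(\varepsilon^4).$$

Multiply by $-S$ and add the first coordinate. For a constant $c_\varepsilon$ independent of $u$, we obtain

$$L_P(u)=c_\varepsilon-\lambda_\varepsilon w(u)+L_*(u)+O(\varepsilon).$$

Therefore $D_P(\lambda_\varepsilon\pm\eta)=D_*(\pm\eta)+O(\varepsilon)$. For small $\varepsilon$, both prices are positive and form a reversal.

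**Robustness and higher dimensions.** Near these parameters, $A$ remains a strict contraction, so the covariances are bounded uniformly over schedules and rounds. Since $R\succ0$, each $P_t$ is continuous in the parameters. Thus $L_P$ depends continuously on the parameters in the supremum norm, and both strict inequalities persist.

For $d>2$, append independent scalar coordinates with $A=0$ and $C=Q=R=1$. Each costs $1-u_t/2$ in round $t$, which only shifts both prices up by $1/2$. ∎

## Appendix B: Proof of Theorem 3

Detectability gives $h>0$. Since $|A|\ge1$, the map $g$ is increasing and concave, with $0<g'<1$ and $g<1/Q$. Every value of $T_\theta$ is at least $\min(\theta,h)$. The series in (2) therefore converges locally uniformly in $(y,\theta)\in(0,\infty)^2$, and

$$y^{-2}\le f_\theta(y)=y^{-2}+\beta g'(y)f_\theta(T_\theta(y))\le y^{-2}+\frac{\beta g'(y)}{(1-\beta)\min(\theta,h)^2}.\tag{4}$$

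**Step 1: comparing two orbits.** Run rule $\theta$ from $y_0^+=p+h$ and from $y_0^-=p$. Let $u_t^\pm$ be the actions, with $u_0^+=1$ and $u_0^-=0$, and put $n_t=\sum_{s\le t}(u_s^+-u_s^-)$.

**Lemma 1.** *We have $n_t\in\{0,1\}$ for all $t$. Consequently*

$$m(p,\theta):=\sum_t\beta^t(u_t^+-u_t^-)=(1-\beta)\sum_t\beta^tn_t\ge1-\beta .$$

*Proof.* We show that either $n_t=1$ and $y_t^+-y_t^-\in[0,h]$, or $n_t=0$ and $y_t^--y_t^+\in[0,h]$. The first alternative holds at $t=0$. Applying $g$ preserves the order and does not increase the gap. If the next actions agree, the same alternative holds again. If they differ, the lower orbit measures and gains $h$, so the other alternative holds. ∎

**Lemma 2.** *Let $p=\theta$. For every nondecreasing $H:(0,\infty)\to\mathbb R$ and every $t$,*

$$S_t(H):=\sum_{s\le t}\big(H(y_s^+)-H(y_s^-)\big)\ge0 .$$

*Moreover, $f_\theta(\theta)>f_\theta(\theta+h)$.*

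*Proof.* We use induction on $t$, for all $H$ at once. Put $K=H(\theta+h)-H(\theta)=S_0(H)\ge0$, and define

$$\widetilde H(y)=H(T_\theta(y))-K\,\mathbf 1\{g(y)<\theta\}.$$

Where $g(y)<\theta$, this function is nondecreasing and at most $H(\theta)$. Where $g(y)\ge\theta$, it is nondecreasing and at least $H(\theta)$. Hence it is nondecreasing everywhere. Since $H(y^\pm_{s+1})=\widetilde H(y_s^\pm)+Ku^\pm_{s+1}$,

$$S_{t+1}(H)=Kn_{t+1}+S_t(\widetilde H)\ge0 .$$

For the second claim, let $\pi_t^\pm=\prod_{s<t}g'(y_s^\pm)$. Taking $H=-\log g'$ gives $\pi_t^+\le\pi_t^-$. The weights $b_t=\beta^t\pi_t^+$ satisfy $b_{t+1}\le\beta b_t$. With $H(y)=-y^{-2}$, summation by parts gives

$$f_\theta(\theta)-f_\theta(\theta+h)\ge\sum_tb_t\big(H(y_t^+)-H(y_t^-)\big)=\sum_t(b_t-b_{t+1})S_t(H).$$

The last sum is positive because $S_0(H)>0$. ∎

**Step 2: the value of rule $\theta$.** Let $F_\theta$ be an indefinite integral of $-f_\theta$, and set

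$$\Delta_\theta(p)=F_\theta(p)-F_\theta(p+h)-\Lambda(\theta),\qquad U_\theta(p)=F_\theta(p)-\mathbf 1\{p<\theta\}\Delta_\theta(p).$$

By (2), $\Delta_\theta(\theta)=0$, so $U_\theta$ is locally Lipschitz. By the identity in (4), the function $F_\theta(y)-1/y-\beta U_\theta(g(y))$ has derivative zero almost everywhere, and is therefore constant. Since $\beta<1$, we can choose the constant of integration so that

$$F_\theta(y)=1/y+\beta U_\theta(g(y)).$$

The function $U_\theta$ is bounded on $(0,1/Q]$, because it equals $\Lambda(\theta)+F_\theta(p+h)$ for $p<\theta$.

Take any actions $u_1,u_2,\dots$ from $y_0=y$, and write $p_t=g(y_{t-1})$ and $y_t=p_t+hu_t$. We have $\Lambda(\theta)u_t+F_\theta(y_t)=F_\theta(p_t)-u_t\Delta_\theta(p_t)$. Telescoping, with a remainder that vanishes because $U_\theta$ is bounded, yields

$$\sum_{t\ge0}\frac{\beta^t}{y_t}+\Lambda(\theta)\sum_{t\ge1}\beta^tu_t=F_\theta(y)+\sum_{t\ge1}\beta^t\big(\mathbf 1\{p_t<\theta\}-u_t\big)\Delta_\theta(p_t).\tag{5}$$

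Both sides may be $+\infty$. We will show that $\Delta_\theta(p)$ has the sign of $\theta-p$.

**Step 3: continuity.** Call $(y,\theta)$ *clear* if the orbit of rule $\theta$ from $y$ has $p_t\ne\theta$ for all $t\ge1$. Near a clear pair, any fixed number of initial actions is constant. So $(y,\theta)\mapsto f_\theta(y)$ is continuous at clear pairs.

There are countably many finite action sequences, and each acts on precisions by an injective Möbius map. This has three consequences.

- For fixed $\theta$, the pair $(y,\theta)$ is clear for all but countably many $y$.
- For fixed $y$, it is clear for all but countably many $\theta$.
- Both $(\theta,\theta)$ and $(\theta+h,\theta)$ are clear for all but countably many $\theta$. Indeed, an exceptional $\theta$ is a fixed point of a finite composition of $g(\cdot)$ and $g(\cdot+h)$. Such a map is bounded on $(0,\infty)$, so it is not the identity and has at most two fixed points.

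By the first fact and dominated convergence, $\Lambda(\theta)$ and $\Delta_\theta(p)=\int_p^{p+h}f_\theta-\Lambda(\theta)$ are continuous in $\theta$.

**Step 4: monotonicity.** Let $(y,\theta)$ be clear, and let $u_t$ be the actions of rule $\theta$ from $y$. Apply (5) to these actions twice, once with $\theta$ and once with a nearby $\theta'$.

With $\theta$, the last sum vanishes. With $\theta'$, a term can be nonzero only if $p_t$ lies between $\theta$ and $\theta'$. In that case $|\Delta_{\theta'}(p_t)|=O(|\theta'-\theta|)$, by (4) and $\Delta_{\theta'}(\theta')=0$. Because the pair is clear, the total discount weight of these terms tends to zero as $\theta'\to\theta$. Hence

$$F_{\theta'}(y)=F_\theta(y)+\big(\Lambda(\theta')-\Lambda(\theta)\big)\sum_{t\ge1}\beta^tu_t+o(|\theta'-\theta|).$$

If $(p,\theta)$ and $(p+h,\theta)$ are both clear, subtracting the two expansions gives

$$\Delta_{\theta'}(p)=\Delta_\theta(p)-m(p,\theta)\big(\Lambda(\theta')-\Lambda(\theta)\big)+o(|\theta'-\theta|).\tag{6}$$

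Take $p=\theta$, outside the countable exceptional set. Continuity of $f$ at clear pairs also gives

$$\Delta_{\theta'}(\theta)=\int_\theta^{\theta'}\big(f_{\theta'}(y)-f_{\theta'}(y+h)\big)dy=(\theta'-\theta)\big(f_\theta(\theta)-f_\theta(\theta+h)\big)+o(|\theta'-\theta|).$$

Comparing with (6) and using Lemmas 1 and 2, we find

$$\Lambda'(\theta)=-\frac{f_\theta(\theta)-f_\theta(\theta+h)}{m(\theta,\theta)}<0$$

for all but countably many $\theta$. For fixed $p$, (6) then gives $\partial_\theta\Delta_\theta(p)=-m(p,\theta)\Lambda'(\theta)>0$ for all but countably many $\theta$.

A continuous function with a positive derivative outside a countable set is strictly increasing. So $\Lambda$ is strictly decreasing, and $\theta\mapsto\Delta_\theta(p)$ is strictly increasing. Since $\Delta_p(p)=0$, the number $\Delta_\theta(p)$ has the sign of $\theta-p$.

**Step 5: conclusion.** Every term of the last sum in (5) is now nonnegative, and all terms vanish under rule $\theta$. So this rule is optimal at price $\Lambda(\theta)$, and $D_P(\Lambda(\theta))=\Delta_\theta(p)$ for $p=1/(A^2P+Q)$.

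By (4), $\Lambda(\theta)\to\infty$ as $\theta\to0$ and $\Lambda(\theta)\to0$ as $\theta\to\infty$, so every positive price is covered. For $\lambda\le0$, changing $u_0$ from $0$ to $1$ strictly improves any schedule of finite cost. Hence $D_P(\lambda)\le0$ exactly when $\lambda\ge\Lambda(p)$. ∎

## Appendix C: Proof of Theorem 4

After a measurement, the covariance has the form $P(z)=\operatorname{diag}(0,z)$. Put $G=1+100z$. With no further measurements, the predicted covariances in the next three rounds are

$$\Sigma_1=\begin{pmatrix}G&0\\0&0\end{pmatrix},\quad \Sigma_2=\begin{pmatrix}100G+1&100G\\100G&100G\end{pmatrix},\quad \Sigma_3=\begin{pmatrix}101&100\\100&10^4G+100\end{pmatrix}.$$

The lower right entry of $\Sigma_4$ is $10100$. A measurement replaces $\Sigma$ by $P(z')$, where $z'=\Sigma_{22}-\Sigma_{12}^2/\Sigma_{11}$. This gives the following transitions.

| Actions from $P(z)$ | $1$ | $01$ | $001$ | $0001$ |
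|---|---|---|---|---|
| New value $z'$ | $0$ | $\psi(z)=\dfrac{100G}{100G+1}$ | at least $10^4G$ | at most $10100$ |

The map $\psi$ is increasing, takes values in $[100/101,1)$, and has derivative less than $1/2$ on $[1/2,1]$. It therefore has a unique fixed point $z^*$, at which $G\ge100$. The iterates $z_j=\psi^j(0)$ satisfy $0\le z^*-z_j\le2^{-j}$. Set $P^*=P(z^*)$.

Fix $\beta\ge0.9$ and $\lambda>0$, and write $v=V_\lambda(0)$. Monotonicity gives $V_\lambda(P)\ge v$ for all $P$. The table gives $V_\lambda(P(z);1)=\lambda+\beta v$ for all $z$.

**Lemma 3.** *If $2\lambda\le8100\,G$, then no optimal schedule from $P(z)$ begins with $00$.*

*Proof.* After $00$, the next round costs at least $10^4G$ under either action. The total cost is thus at least

$$G+\beta(200G+1)+\beta^210^4G+\beta^3v .$$

Playing $011$ and continuing optimally costs at most $G+\beta+2\lambda+\beta^3v$. This is strictly smaller, since $\beta^210^4\ge8100$. ∎

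**Price $10^3$.** Here Lemma 3 applies to every $z$. From covariance $0$, the schedule $(01)^\infty$ has error at most $101$ per round and work at most $1/(2(1-\beta))$. Hence $(1-\beta)v\le601$. Measuring at $0$ cannot be optimal, because that would give $(1-\beta)v=1000$.

By Lemma 3, an optimal schedule from $0$ is therefore either $(01)^\infty$ or begins with $(01)^\ell1$ for some $\ell\ge1$. Use this schedule from $P^*$ instead. In block $j=0,1,\dots$, the extra error is

$$100(z^*-z_j)+(z^*-z_{j+1})\le101\cdot2^{-j}.$$

If the final $1$ occurs, it sends both covariances to $0$. Thus

$$V_\lambda(P^*;0)\le v+202<v+399\le1000+\beta v=V_\lambda(P^*;1).$$

Resting is uniquely optimal at $P^*$. Lemma 3 forces a measurement in the next round, which returns the arm to $P^*$. So $(01)^\infty$ is the unique optimal schedule.

**Price $10^5$.** Lemma 3 still applies at $P^*$, where $G\ge100$. Suppose that resting is optimal there. Then $01$ is an optimal start and returns to $P^*$, so

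$$V_\lambda(P^*)\ge\frac{\lambda\beta}{1-\beta^2}.$$

Now consider the schedule $1(00011)^\infty$. Its work is $(1+\beta^4)/(1-\beta^5)$. Its first round has zero error, and the errors in each block sum to at most $1+201+10201+10100+0=20503$. Hence

$$V_\lambda(P^*)\le\frac{\lambda(1+\beta^4)+20503}{1-\beta^5}.$$

The two bounds together give

$$0.20503\ge\frac{\beta(1-\beta^5)}{1-\beta^2}-1-\beta^4=\beta^2-\frac1{1+\beta}>0.28,$$

a contradiction. So measuring is uniquely optimal at $P^*$. ∎

## Appendix D: Proof of Theorem 5

**Step 1: two patterns.** Let $n$ be a sufficiently large prime. Choose $B=\{b_0,\dots,b_{49}\}\subset\mathbb Z_n$ so that all differences of distinct elements are distinct and $|b_j-jn/50|$ is bounded independently of $n$. A greedy choice works, because each new element has to avoid only a bounded number of residues.

We identify subsets of $\mathbb Z_n$ with periodic subsets of $\mathbb Z$, and with periodic binary sequences. For large $n$, the set $B$ has two properties.

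* **(B1)** Two different shifts of $B$ share at most one residue.
* **(B2)** Any $\ell$ consecutive integers contain between $50\ell/n-2$ and $50\ell/n+2$ points of $B$.

Put $x=\lfloor n/100\rfloor$, $y=x+\lfloor n/2\rfloor$ and $r=\lfloor n/3\rfloor$. For large $n$, none of $x,x+1,x+2,y$ lies in $B$, and $r-1\ge0.3n$. Define the patterns

$$E_1=B\cup\{x\},\qquad E_2=B\cup\{x+1,x+2,y\},$$

which have $k_1=51$ and $k_2=53$ ones per period.

A *window* is a block of $r$ consecutive actions. The two patterns have the same window $s$ just before position $x$, and the same window $s'$ just before position $y$. Pattern $E_1$ measures after $s$ and rests after $s'$. Pattern $E_2$ does the opposite.

The $n$ windows of each pattern are distinct. Indeed, by (B1) and (B2), a window occurring at two phases would contain at least $2(15-2)-1=25$ ones. But a window of either pattern contains at most $50/3+2+3<22$ ones. In particular, $s\ne s'$.

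Call a window *2-safe* if it dominates, coordinatewise, some window of $E_2$. Call it *1-safe* if it dominates some window of $E_1$ or of $E_2$.

**Lemma 4.** *A periodic binary sequence whose windows are all $i$-safe has density at least $k_i/n$. Equality holds only for shifts of $E_i$.*

*Proof.* View the sequence on a cycle whose length $T$ is a multiple of $n$. For each window, choose a shift $\sigma\in\mathbb Z_n$ such that, on this window, the sequence dominates $E_j+\sigma$ for some permitted $j$.

Suppose first that all the chosen shifts are equal. For $i=2$, the sequence dominates $E_2+\sigma$, and the claim follows. For $i=1$, it dominates $B+\sigma$. In each period it also contains either $x+\sigma$ or both $x+1+\sigma$ and $x+2+\sigma$, as one sees from a window containing all three positions. The claim follows again.

Otherwise, some consecutive windows have different shifts. Call the intersection of two such windows a *change interval*. It has length $\ell=r-1$, and by (B1) and (B2) it contains at least $100\ell/n-5$ ones. This exceeds $\ell k_i/n$ by at least $47\cdot0.3-5>9$.

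Take a maximal family of disjoint change intervals, and let $\nu\ge1$ be its size. Its complement consists of at most $\nu$ arcs. By maximality, all windows inside one arc have the same shift. An arc shorter than $r$ lies within a single window. In either case, the reasoning for a constant shift applies on the arc.

An arc of length $\ell$ contains at least $50\ell/n-2$ points of the shifted $B$. For $i=1$, it contains at least $\ell/n-2$ complete shifted triples $\{x,x+1,x+2\}$, each carrying a further one. For $i=2$, it contains each of the three extra residues at least $\ell/n-1$ times. So the arc has at least $\ell k_i/n-5$ ones.

The total number of ones is therefore at least $Tk_i/n+9\nu-5\nu>Tk_i/n$. ∎

**Step 2: good policies follow the pattern in every phase.**

**Lemma 5.** *There are constants $\delta_0>0$ and $T_0$, independent of $N$, with the following property. Suppose exactly $Nk_i/n$ of $N$ arms are active in each of $T\ge T_0$ rounds. Suppose also that fewer than $\delta_0NT$ arm-round pairs end in a window that is not $i$-safe. Then in some round there are two arms, with preceding windows $s$ and $s'$, that both act as $E_i$ does.*

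*Proof.* Each arm walks on the finite directed graph whose vertices are windows and whose edges append one action. Pattern $E_i$ is a simple cycle $\Gamma_i$ in this graph. There are finitely many simple cycles. By Lemma 4, there is $\gamma>0$ such that every other simple cycle with only $i$-safe vertices has density at least $k_i/n+\gamma$.

Decompose each walk into simple cycles and at most $2^r$ remaining edges. The remaining edges and the cycles with an unsafe vertex make up a fraction at most $\epsilon_1=2^r(\delta_0+1/T)$ of all steps. The overall density is exactly $k_i/n$, so the safe cycles other than $\Gamma_i$ make up a fraction at most $\epsilon_1/\gamma$.

By averaging, there is a block of $n$ consecutive rounds throughout which all but a fraction $\epsilon_2=2n\epsilon_1(1+1/\gamma)$ of the arms follow $\Gamma_i$. Let $z_j$ be the fraction of all arms that follow $\Gamma_i$ throughout this block, starting at phase $j$. The budget constraint gives

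$$\Big|\sum_{j\in\mathbb Z_n}z_j\,\mathbf 1\{j+t\in E_i\}-\frac{k_i}n\Big|\le\epsilon_2\qquad(t\in\mathbb Z_n).$$

Up to a permutation of rows, the matrix of this system is circulant. Its eigenvalues are $\sum_{e\in E_i}\omega^e$, where $\omega$ ranges over the $n$th roots of unity. For $\omega=1$ the sum is $k_i$. For $\omega\ne1$ it is nonzero, because $\omega$ has minimal polynomial $1+X+\dots+X^{n-1}$ and $E_i$ is a nonempty proper subset of $\mathbb Z_n$.

The matrix is therefore invertible, and $z_j\equiv1/n$ solves the system with zero error. For small $\delta_0$ and large $T_0$, every $z_j$ is thus positive. The first round of the block has the required arms. ∎

**Step 3: realization by a Kalman arm.**

**Lemma 6.** *For $i\in\{1,2\}$ and $\varepsilon\in(0,1)$, there is a Kalman arm with nilpotent $A$, with $R\succ0$, and with dimension independent of $\varepsilon$, such that the following holds after the first $r$ rounds. The covariance is an injective function of the latest window. Its trace is always at most $2$. The trace is at most $\varepsilon$ if the window is $i$-safe, and at least $1/2$ otherwise.*

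*Proof.* Number the positions of a window $0,\dots,r-1$, from oldest to newest. Let $\mathcal S$ be the family of supports of the minimal $i$-safe windows. Fix an element $j_S$ of each $S\in\mathcal S$, and let $K=\sqrt{|\mathcal S|}$.

In each round the process noise creates a *packet* of independent standard normal variables. A packet consists of:

- a secret $\zeta$;
- a mask $\mu_{S,j}$ for each $S\in\mathcal S$ and $j\in S\setminus\{j_S\}$;
- a tag $\eta_j$ for each $0\le j<r$.

For $j\in S$, define the *share* $(S,j)$ to be $K\mu_{S,j}$ if $j\ne j_S$, and $\zeta-K\sum_{j'\in S\setminus\{j_S\}}\mu_{S,j'}$ if $j=j_S$. The shares belonging to $S$ sum to $\zeta$.

The hidden state stores the $r$ most recent packets, each multiplied by a small constant $\tau>0$. One further coordinate holds the unscaled secret of the oldest packet. The dynamics shift the packets, so they are linear with $A^r=0$.

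A measurement reports, from the packet of each age $j$, its tag $\eta_j$ and all its shares $(S,j)$. Each report has independent noise of variance $\tau^2$. Every report involves one packet, so the packets remain independent given the data. The covariance therefore depends only on the latest window. It also determines that window, because the variance of tag $j$ of the oldest packet is reduced exactly when position $j$ is a one.

The stored packets contribute $O(\tau^2)$ to the trace. It remains to bound the posterior variance of the oldest secret, which is at most $1$.

If the window is safe, it contains some $S\in\mathcal S$. Adding the corresponding reports estimates $\zeta$ with error variance at most $r\tau^2$.

If the window is not safe, choose for each $S$ a position $j(S)\in S$ at which the window is zero. Define a vector $v$ in packet space as follows. Its secret coordinate is $1$. Its coordinate $\mu_{S,j(S)}$ is $1/K$ whenever $j(S)\ne j_S$. All other coordinates are $0$. Every reported linear functional vanishes on $v$, and $\|v\|^2\le2$.

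The inner product $Z$ of $v$ with the packet is therefore independent of the data, and it has covariance $1$ with $\zeta$. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}(\zeta\mid\text{data})\ge\frac1{\operatorname{Var}Z}\ge\frac12 .$$

Taking $\tau$ small proves the lemma. ∎

**Step 4: conclusion.** Form the direct sum of the two arms of Lemma 6, measured together. Rescale the state of the first so that its covariance is multiplied by $\varepsilon^{-1/2}$. The resulting arm is stable, and its dimension does not depend on $\varepsilon$. We ignore the first $r$ rounds, which do not affect average costs.

For budget $Nk_i/n$, assign $N/n$ arms to each shift of $E_i$. This periodic schedule is feasible. Its average cost per arm is at most $\sqrt\varepsilon+2\le3$ for $i=1$, and at most $\sqrt\varepsilon+\varepsilon\le2\sqrt\varepsilon$ for $i=2$.

Now fix a total order on covariances. The windows $s$ and $s'$ have different covariances, so one of them ranks higher.

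- If $s'$ ranks higher, the policy never measures an arm at $s$ while resting an arm at $s'$. Take $i=1$. By Lemma 5, over every long horizon at least a fraction $\delta_0$ of its windows are not 1-safe. Its average cost per arm is at least $\delta_0/(2\sqrt\varepsilon)$.
- If $s$ ranks higher, the policy never measures an arm at $s'$ while resting an arm at $s$. Take $i=2$. In the same way, at least a fraction $\delta_0$ of its windows are not 2-safe. Its average cost per arm is at least $\delta_0/2$.

In both cases the ratio to the periodic schedule is at least $\delta_0/(6\sqrt\varepsilon)$, for every multiple $N$ of $n$. Since $\delta_0$ depends only on the two patterns, this exceeds $M$ when $\varepsilon$ is small. ∎
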